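\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Pz}{\mathbb{P}_0}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\He}{\mathrm{H}}
\newcommand{\Ht}{\widetilde{\mathrm{H}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Nb}{N_{[\,]}}
\newcommand{\Jb}{J_{[\,]}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{asm}{Assumption}[section]
\newtheorem{dfn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

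\title{Rates for the Sieve MLE under Non-monotone MAR Missingness:\\
A Monotone Chaining Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When data are missing at random (MAR), a density can be estimated by maximizing the likelihood of the observed entries alone. Zou, Hu, Kremling and N\"af recently showed that, over a sieve, this estimator attains the complete-data Hellinger rate up to a factor determined by a positivity condition, for arbitrary missingness patterns. Their proof rests on a general rate theorem for M-estimators and on a bracketing maximal inequality in the Bernstein norm. We give a short, self-contained proof of the full theorem that uses neither. The idea is to chain along decreasing upper brackets. Every link then has a fixed sign, and the only deviation that matters is the lower tail of a sum of nonnegative variables, which is sub-Gaussian under a second moment. The adaptive truncation behind the usual bracketing inequalities thus disappears, and Markov's inequality is the only probabilistic tool left. The same proof covers the weaker ``MAR-like MNAR'' condition and gives a finite-sample bound with explicit constants.
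\end{abstract}

\section{Introduction}\label{sec:intro}

Few data sets are complete, and the gaps rarely follow a convenient order. Since \citet{Rubin}, the usual working assumption has been that values are missing at random (MAR): the chance of a missingness pattern depends only on the entries that this pattern reveals. A likelihood can then be maximized with no model for the mechanism. Whether such an ``ignoring'' procedure converges is a separate question. It was answered for parametric maximum likelihood estimators (MLEs) by \citet{Takai}, for nonparametric posteriors by \citet{Bayes}, and for sieve MLEs by \citet{Zou}. The main theorem of the last paper says that the complete-data rate survives non-monotone missingness up to a factor $1/\sqrt{c_0}$, where $c_0$ bounds the probability of a complete observation from below.

The proof in \citet{Zou} adapts the complete-data argument of \citet{Kaji}. It establishes observed-data inequalities for the Kullback--Leibler (KL) divergence, the KL variation and the Bernstein norm, and feeds them into Theorems~3.4.1 and~2.14.18$'$ of \citet{vdVW}. The main difficulty lies in the second of these theorems, a maximal inequality under bracketing entropy. Such inequalities are classically proved by chaining with adaptive truncation \citep{Ossiander}, in which the links are cut off at a different level on each scale so that Bernstein's inequality applies.

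In this paper we prove the theorem from first principles and without truncation. To locate an MLE, one needs only an \emph{upper} bound on the likelihood of distant densities. We therefore approximate each likelihood ratio from above by a decreasing sequence of brackets. Each refinement subtracts a nonnegative function, and the only danger is that its sample mean falls short of its expectation. That event has a sub-Gaussian bound however heavy the upper tail of the function may be. This gives the required uniform inequality in about a page, and the theorem follows in another.

Section~\ref{sec:background} fixes the setting, and Section~\ref{sec:motivation} explains the idea on an example. The results are stated in Section~\ref{sec:main} and extended beyond MAR in Section~\ref{sec:beyond}. Section~\ref{sec:literature} traces the ingredients to earlier work and Section~\ref{sec:conclusion} concludes. Appendix~\ref{sec:proofs} contains the complete proof.

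\section{Background and Notation}\label{sec:background}

Let $X$ have Lebesgue density $p_0$ on $\cX\subset\R^d$, and let $M\in\{0,1\}^d$ be a random mask, where $M_j=1$ means that the $j$th entry of $X$ is missing. For a pattern $m$, we split $x$ into its observed block $x^{(m)}$ and its missing block $x^{(\bar m)}$. The data are i.i.d.\ copies $Y_i=(X_i^{(M_i)},M_i)$, $i=1,\dots,n$, of $Y=(X^{(M)},M)$.

\subsection{Missingness at Random and Positivity}

Write $w_m(x^{(m)}):=\Prob(M=m\mid X^{(m)}=x^{(m)})$.

\begin{asm}[MAR]\label{asm:mar}
For every $m$ and almost every $x\in\cX$, we have $\Prob(M=m\mid X=x)=w_m(x^{(m)})$.
\end{asm}

\begin{asm}[Positivity]\label{asm:pos}
There is a $c_0>0$ such that, for almost every $x\in\cX$, both $p_0(x)>0$ and $w_{\mathbf 0}(x)=\Prob(M=\mathbf 0\mid X=x)\ge c_0$.
\end{asm}

\citet{Zou} also exclude the pattern in which nothing is observed, which we will not need to do. MAR enters our argument only through the consequence obtained by summing over $m$:
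\begin{equation}\label{eq:W}
  \sum_m w_m(x^{(m)})=1\qquad\text{for almost every }x\in\cX .
\end{equation}

\subsection{Notation}

\begin{itemize}
\item Functions on $\cX$ are Borel and are extended by zero to $\R^d$. For $g\ge0$, the marginal $g^{(m)}(x^{(m)}):=\int g(x)\,dx^{(\bar m)}\in[0,\infty]$ is defined at every point. An integral over an empty block is just evaluation. In this notation, $Y$ has density $p_0^{(m)}(x^{(m)})\,w_m(x^{(m)})$.

\item For a function $f$ of $Y$, we write $\Pz f=\E f(Y)$, $\Pn f=n^{-1}\sum_i f(Y_i)$ and $\|f\|=(\Pz f^2)^{1/2}$. Probabilities of possibly nonmeasurable events are outer probabilities, and $\log0=-\infty$.

\item For nonnegative integrable $f,g$ on $\cX$, $\He^2(f,g)=\int(\sqrt f-\sqrt g)^2\,dx$. A sieve $\cP_n$ is any set of densities on $\cX$, and $\cP_{n,r}=\{p\in\cP_n:\He(p_0,p)\le r\}$. Note that $\cP_{n,r}=\cP_n$ for $r\ge\sqrt2$.

\item For a distance $D$, an $\eps$-bracket is the set of functions lying pointwise between two functions $l\le u$ with $D(l,u)<\eps$. The least number of $\eps$-brackets covering $\cF$ is $\Nb(\eps,\cF,D)$, taken to be $1$ if $\cF$ is empty, and
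\[
  \Jb(\delta,\cF,D)=\int_0^\delta\sqrt{1+\log\Nb(\eps,\cF,D)}\,d\eps .
\]
The integrand is nonincreasing, so $\Jb(r,\cF,D)\le(r/\delta)\Jb(\delta,\cF,D)$ for $r\ge\delta>0$.
\end{itemize}

\section{Motivating Example and Contributions}\label{sec:motivation}

\subsection{Motivating Example: The Two Tails of a Link}

Hellinger brackets control only the second moments of the links in a chain of root likelihood ratios. To see why this looks insufficient, split the sample space into $N$ sets $A_1,\dots,A_N$ of equal probability and put $Z_j=\sigma\sqrt N\,\one_{A_j}$, so that $\|Z_j\|=\sigma$. Some $A_j$ contains an observation, and hence
\[
  \max_{j\le N}\,(\Pn-\Pz)Z_j\ \ge\ \frac{\sigma\sqrt N}{n}-\frac{\sigma}{\sqrt N}.
\]
For large $N$ this far exceeds the order $\sigma\sqrt{(\log N)/n}$ that chaining requires, which is why links are usually truncated. In the other direction nothing goes wrong, since $(\Pz-\Pn)Z_j\le\sigma/\sqrt N$ for every $j$. In fact, for \emph{any} $N$ nonnegative functions of norm at most $\sigma$, the largest downward deviation is at most of the required order (Lemma~\ref{lem:chernoff}). We will arrange the chain so that its links only ever need to be controlled in this direction.

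\subsection{Contributions}

\begin{enumerate}
\item We give a truncation-free proof of a uniform likelihood-ratio inequality under a bracketing integral condition (Proposition~\ref{prop:lr}).
\item We deduce the general rate theorem of \citet{Zou}, with no added hypothesis and with the same dependence on $c_0$ (Theorem~\ref{thm:main}). No result of that paper, and no theorem of empirical process theory, is assumed.
\item The same argument covers their MAR-like MNAR condition. It also shows that the two approximation conditions of the theorem can be replaced by a single KL condition, which may be checked on complete data.
\end{enumerate}

\section{Convergence of the Sieve MLE under MAR}\label{sec:main}

We first translate the missing-data problem into one about nonnegative unit vectors in $L_2(\Pz)$. From now on, the $\Pz$-null set where $p_0^{(m)}(x^{(m)})\notin(0,\infty)$ is removed from the sample space of $Y$.

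\begin{dfn}[Observed root likelihood ratio]
For nonnegative integrable functions $f,g$ on $\cX$, let
\[
  s_g(x^{(m)},m):=\sqrt{\frac{g^{(m)}(x^{(m)})}{p_0^{(m)}(x^{(m)})}},
  \qquad
  \Ht(f,g):=\|s_f-s_g\|.
\]
\end{dfn}

Then $s_{p_0}=1$, and $\Pn\log s_p^2$ is the average ignoring log-likelihood of $p$ minus that of $p_0$. The distance $\Ht$ coincides with the adapted Hellinger distance of \citet{Bayes} and \citet{Zou}. The following facts are essentially theirs, and we reprove them in a few lines.

\begin{restatable}[From complete to observed data]{prop}{propgeometry}\label{prop:geometry}
Suppose that \eqref{eq:W} and Assumption~\ref{asm:pos} hold. For nonnegative integrable $f,g$,
\[
  \|s_g\|^2=\int g\,dx
  \qquad\text{and}\qquad
  c_0\He^2(f,g)\le\Ht^2(f,g)\le\He^2(f,g).
\]
Moreover, $\Nb(\eps,\{s_p:p\in\mathcal Q\},\|\cdot\|)\le\Nb(\eps,\mathcal Q,\He)$ for every set $\mathcal Q$ of densities and every $\eps>0$.
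\end{restatable}

The next result is the core of the proof. It does not involve missingness and holds for i.i.d.\ observations on any space.

\begin{restatable}[Uniform likelihood-ratio inequality]{prop}{proplr}\label{prop:lr}
Let $\cF$ be a class of nonnegative measurable functions with $\|f\|=1$, and let $\eps>0$ satisfy $\Jb(\eps,\cF,\|\cdot\|)\le\sqrt n\,\eps^2$. Outside an event of probability at most $e^{-n\eps^2}$,
\[
  \Pn\log f^2\ \le\ 68\,\eps^2-\tfrac12\|f-1\|^2
  \qquad\text{for all }f\in\cF .
\]
\end{restatable}

\subsection{The General Rate Result}

We can now state the theorem of \citet[Section~4.1]{Zou}. Conditions (C1)--(C4) below are their (4$'$)--(7$'$).

\begin{restatable}[Rate of the ignoring sieve MLE]{thm}{thmmain}\label{thm:main}
Let Assumptions~\ref{asm:mar} and~\ref{asm:pos} hold. Consider sieves $\cP_n$, densities $p_n\in\cP_n$ and numbers $\delta_n\ge0$, and put $\rho_n(x^{(m)},m)=p_0^{(m)}(x^{(m)})/p_n^{(m)}(x^{(m)})$. Assume that, for finite constants $A,B,K\ge0$ and $\alpha_0<2$ and all large $n$,
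\begin{align}
  \Ht(p_0,p_n)&\le A\delta_n,\tag{C1}\\
  \Pz\bigl[(\log\rho_n)^2\,\one\{\rho_n>4\}\bigr]&\le B\delta_n^2,\tag{C2}\\
  \Jb\bigl(\delta,\cP_{n,\delta/\sqrt{c_0}},\He\bigr)&\le K\sqrt n\,\delta_n^{2-\alpha_0}\delta^{\alpha_0}
  \quad\text{for all positive }\delta\in[\delta_n,\delta_n\vee\sqrt{2c_0}].\tag{C3}
\end{align}
If $\hat p_n\in\cP_n$ satisfies
\begin{equation}
  \frac1n\sum_{i=1}^n\log\hat p_n^{(M_i)}\bigl(X_i^{(M_i)}\bigr)
  \ \ge\ \frac1n\sum_{i=1}^n\log p_n^{(M_i)}\bigl(X_i^{(M_i)}\bigr)-R_n
  \quad\text{with }R_n=O_P(\delta_n^2),\tag{C4}
\end{equation}
then
\[
  \He(p_0,\hat p_n)=O_P\Bigl(\frac{\delta_n\vee n^{-1/2}}{\sqrt{c_0}}\Bigr).
\]
\end{restatable}

The proof compares two likelihoods. By Proposition~\ref{prop:lr}, all densities of the sieve that are far from $p_0$ have small likelihood. By Markov's inequality, $p_n$ does not.

\begin{remark}[What the proof gives in addition]\
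\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.4em]
\item \textit{A finite-sample bound.} Put
\begin{equation}\label{eq:constants}
  \alpha:=\alpha_0\vee1,\qquad L_0:=1\vee(576K)^{1/(2-\alpha)},\qquad D_n:=\Pz\log\rho_n .
\end{equation}
For every $n$ at which (C3) and the inequality in (C4) hold, and every positive $\eta\ge L_0\delta_n$, we show that
\begin{equation}\label{eq:finite}
  \Prob\Bigl(\He(p_0,\hat p_n)>\frac{12\,\eta}{\sqrt{c_0}}\Bigr)
  \ \le\ \frac{D_n+5/n}{3\eta^2}+\Prob(R_n>\eta^2).
\end{equation}
In particular, the $O_P$ in the theorem hides no further dependence on $c_0$, on $d$ or on the number of patterns.

\item \textit{A weaker approximation condition.} Conditions (C1) and (C2) serve only to show $D_n=O(\delta_n^2)$, and the complete-data condition $\KL(p_0\|p_n)=O(\delta_n^2)$ can replace both. Indeed, by \eqref{eq:W}, $p_0(x)w_m(x^{(m)})$ and $p_n(x)w_m(x^{(m)})$ are probability densities in $(x,m)$ with divergence $\KL(p_0\|p_n)$. The divergence between their images under $(x,m)\mapsto(x^{(m)},m)$ is $D_n$. The data processing inequality thus gives $D_n\le\KL(p_0\|p_n)$, a bound also found in \citet{Bayes}.
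\end{enumerate}
\end{remark}

\section{Estimation Beyond MAR}\label{sec:beyond}

Identity \eqref{eq:W} can hold for mechanisms that are missing not at random (MNAR). \citet{Zou} call it \emph{MAR-like MNAR}, and extend their theorem to this case by constructing a MAR mechanism with the same observed-data law. Our proofs use \eqref{eq:W} and no other consequence of MAR, so the extension needs no separate argument.

\begin{cor}
Theorem~\ref{thm:main} and the bound \eqref{eq:finite} hold with \eqref{eq:W} in place of Assumption~\ref{asm:mar}.
\end{cor}

Their results on Gaussian mixtures, imputation and general MNAR mechanisms combine the rate theorem with separate approximation and identification arguments, which we do not revisit.

\section{Further Related Literature}\label{sec:literature}

Hellinger rates for MLEs under bracketing entropy are classical; see \citet{BM}, \citet{WongShen} and \citet{vdG}. As a statement, Proposition~\ref{prop:lr} is a variant of Theorem~1 of \citet{WongShen}, and our overall plan of bounding the distant likelihoods and the likelihood of $p_n$ separately is also theirs. After Proposition~\ref{prop:geometry}, one could finish by quoting their inequality. That would move the main work into the reference, where the log-likelihood ratios are truncated from below and a bracketing large-deviation inequality is applied. Our contribution is a direct proof of this step.

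Adaptive truncation goes back to \citet{Bass} and \citet{Ossiander}, and \citet{Pollard} and \citet{vdGL} give streamlined accounts. The running minima of brackets that we use, and the way we count and sum over the links, are standard in these proofs. They appear, for instance, in \citet[Section~6]{vdGL}, where the links are subsequently truncated and bounded in absolute value. We keep their sign and apply the lower-tail inequality of \citet{Maurer}, whose short proof we include. We are not aware of an earlier use of this combination to remove the truncation.

The remaining devices are also borrowed. The transform $\log\frac{1+f}{2}$ is the averaging trick of \citet{BM}, applied here to root densities. Our bound on $D_n$ is a cruder form of \citet[Theorem~2(i)]{Kaji}. Finally, we avoid a variance calculation because the negative part of a log-likelihood ratio has bounded mean, a familiar fact related to the second Pinsker inequality \citep[Lemma~2.5]{Tsybakov}.

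\section{Conclusion}\label{sec:conclusion}

The rate theorem for the ignoring sieve MLE comes down to three elementary facts. Masking preserves brackets and, under positivity, shrinks Hellinger distances by at most the factor $\sqrt{c_0}$. A chain of decreasing brackets needs only lower-tail bounds on its links. The likelihood of a single approximating density is controlled by its KL divergence. The second fact is not specific to likelihoods, and it may shorten other arguments that rely on bracketing.

\section*{AI Statement}
The proof and the text of this paper were produced by Claude, an AI model.

\appendix

\section{Proofs}\label{sec:proofs}

Each result of Section~\ref{sec:main} is repeated before its proof.

\propgeometry*

\begin{proof}
Since $p_0>0$ almost everywhere on $\cX$, the marginals $f^{(m)}$ and $g^{(m)}$ vanish almost everywhere on $\{p_0^{(m)}=0\}$. As $Y$ has density $p_0^{(m)}w_m$, the Cauchy--Schwarz inequality in $x^{(\bar m)}$ and \eqref{eq:W} give
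\[
  \Pz(s_fs_g)=\sum_m\int\sqrt{f^{(m)}g^{(m)}}\;w_m\,dx^{(m)}
  \ \ge\ \sum_m\int\sqrt{fg}\;w_m\,dx=\int\sqrt{fg}\,dx,
\]
with equality if $f=g$. The case $f=g$ is the first claim, and expanding the squares gives $\Ht^2\le\He^2$. The pattern $m=\mathbf 0$ alone contributes $\int(\sqrt f-\sqrt g)^2w_{\mathbf 0}\,dx\ge c_0\He^2(f,g)$ to $\Ht^2(f,g)$. Finally, $l\le p\le u$ implies $s_l\le s_p\le s_u$ pointwise, and $\|s_u-s_l\|\le\He(l,u)$. Hence $\eps$-brackets are mapped into $\eps$-brackets.
\end{proof}

For Proposition~\ref{prop:lr} we need two Chernoff bounds, one for the start of the chain and one for its links. The second is the inequality of \citet{Maurer}.

\begin{lemma}\label{lem:chernoff}
Let $t,\sigma>0$, and let $Z\ge0$ satisfy $\|Z\|\le\sigma$. Each of the following fails with probability at most $e^{-t}$:
\[
  \textup{(a)}\quad\Pn\log Z\le\Pz Z-1+t/n,
  \qquad\qquad
  \textup{(b)}\quad\Pn Z\ge\Pz Z-\sigma\sqrt{2t/n}.
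\]
\end{lemma}

\begin{proof}
For (a), apply Markov's inequality to $\prod_iZ(Y_i)$, which has mean $(\Pz Z)^n\le e^{n(\Pz Z-1)}$. For (b), the bound $e^{-z}\le1-z+z^2/2$ for $z\ge0$ gives $\Pz e^{-\lambda Z}\le\exp(-\lambda\Pz Z+\lambda^2\sigma^2/2)$ for all $\lambda>0$. Thus $\E e^{n\lambda(\Pz-\Pn)Z}\le e^{n\lambda^2\sigma^2/2}$. Apply Markov's inequality with $\lambda=\sqrt{2t/n}/\sigma$.
\end{proof}

\proplr*

\begin{proof}
Let $\ell(v):=\log\frac{1+v}2$ for $v\ge0$. This function is increasing and $1$-Lipschitz, and $\log v^2\le4\ell(v)$ because $\sqrt v\le(1+v)/2$. It therefore suffices to show that, outside an event of probability at most $e^{-n\eps^2}$,
\begin{equation}\label{eq:goal}
  \Pn\ell(f)\le17\eps^2-\tfrac18\|f-1\|^2\qquad\text{for all }f\in\cF .
\end{equation}

\smallskip\noindent\emph{Step 1: decreasing brackets.}
For $k\ge0$ put $\eps_k=2^{-k}\eps$, $N_k=\Nb(\eps_k,\cF,\|\cdot\|)$ and $a_k=\sqrt{1+\log N_k}$. The integrand of $\Jb$ is at least $a_k$ on $(0,\eps_k]$, so every $N_k$ is finite, and
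\begin{equation}\label{eq:ak}
  a_0\le\sqrt n\,\eps,
  \qquad
  \sum_{k\ge0}\eps_ka_k=2\sum_{k\ge0}(\eps_k-\eps_{k+1})a_k\le2\sqrt n\,\eps^2 .
\end{equation}
At each level $k$, fix a cover by $N_k$ $\eps_k$-brackets and assign to each $f\in\cF$ one bracket containing it. After deleting a null set, the countably many upper ends are finite everywhere. Let $u_k=u_k(f)$ be the pointwise minimum of the upper ends assigned to $f$ at levels $0,\dots,k$. Then
\[
  u_0\ge u_1\ge\dots\ge f,\qquad\|u_k-f\|\le\eps_k .
\]
For $k\ge1$, the link $Z_k:=\ell(u_{k-1})-\ell(u_k)$ satisfies $0\le Z_k\le u_{k-1}-f$, so $\|Z_k\|\le2\eps_k$. As $f$ ranges over $\cF$, there are at most $N_0$ different functions $u_0$ and at most $N_0\cdots N_k$ different functions $Z_k$.

\smallskip\noindent\emph{Step 2: a union bound.}
Let $t_k=n\eps^2+a_0^2+\dots+a_k^2$, and note that $t_0\le2n\eps^2$ by \eqref{eq:ak}. Apply Lemma~\ref{lem:chernoff}(a) with $t=t_0$ to each $(1+u_0)/2$, and Lemma~\ref{lem:chernoff}(b) with $t=t_k$ to each $Z_k$. Outside an event of probability at most
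\[
  \sum_{k\ge0}N_0\cdots N_k\,e^{-t_k}=e^{-n\eps^2}\sum_{k\ge0}e^{-k-1}\le e^{-n\eps^2},
\]
we have, for all $f\in\cF$ and all $k\ge1$,
\begin{equation}\label{eq:good}
  \Pn\ell(u_0)\le\Pz\frac{u_0-1}2+2\eps^2,
  \qquad
  \Pn Z_k\ge\Pz Z_k-2\eps_k\sqrt{2t_k/n}.
\end{equation}

\smallskip\noindent\emph{Step 3: summing the links.}
We have $\sqrt{t_k}\le\sqrt n\,\eps+a_0+\dots+a_k$ and $\sum_{k\ge j}\eps_k=2\eps_j$. By \eqref{eq:ak}, the errors of the links add up to
\[
  \sum_{k\ge1}2\eps_k\sqrt{2t_k/n}
  \le2\sqrt{2/n}\,\Bigl(\sqrt n\,\eps^2+2\sum_{j\ge0}\eps_ja_j\Bigr)\le10\sqrt2\,\eps^2 .
\]
For every $k$, $\ell(f)\le\ell(u_k)=\ell(u_0)-Z_1-\dots-Z_k$. Hence \eqref{eq:good} gives
\begin{equation}\label{eq:chain}
  \Pn\ell(f)\le\Pz\Bigl[\frac{u_0-1}2-\ell(u_0)+\ell(u_k)\Bigr]+(2+10\sqrt2)\,\eps^2 .
\end{equation}
Since $\Pz\ell(u_k)\le\Pz\ell(f)+\eps_k$, we may let $k\to\infty$ and replace $\ell(u_k)$ by $\ell(f)$ in \eqref{eq:chain}.

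\smallskip\noindent\emph{Step 4: the mean.}
By $\log v\le v-1$, we have $\ell(f)-\ell(u_0)\le-(u_0-f)/(1+u_0)$. Therefore
\[
  \frac{u_0-1}2-\ell(u_0)+\ell(f)
  \le\frac{f-1}2+\frac{(u_0-f)(u_0-1)}{2(1+u_0)}
  \le\frac{f-1}2+\frac{(u_0-f)\,|u_0-1|}4 ,
\]
where the last step holds because the second fraction is nonpositive unless $u_0>1$. Write $h=\|f-1\|$. Then $\Pz(f-1)=-h^2/2$, as $\|f\|=1$, and $\|u_0-1\|\le h+\eps$. By Cauchy--Schwarz, the right side has mean at most
\[
  -\frac{h^2}4+\frac{\eps(h+\eps)}4\le-\frac{h^2}8+\frac{3\eps^2}8 .
\]
As $2+10\sqrt2+3/8<17$, this proves \eqref{eq:goal}.
\end{proof}

\thmmain*

\begin{proof}
Let $\alpha$, $L_0$ and $D_n$ be as in \eqref{eq:constants}. We first prove \eqref{eq:finite}, for a fixed $n$ at which (C3) holds and a fixed positive $\eta\ge L_0\delta_n$.

\smallskip\noindent\emph{Step 1: the entropy condition.}
Condition (C3) remains true with $\alpha$ in place of $\alpha_0$, since $\delta\ge\delta_n$ there. Given $r\ge\eta$, put $\delta=r\wedge(\delta_n\vee\sqrt{2c_0})$. Then $\cP_{n,r/\sqrt{c_0}}=\cP_{n,\delta/\sqrt{c_0}}$, because either $\delta=r$ or both radii are at least $\sqrt2$. As $\alpha\ge1$,
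\[
  \Jb\bigl(r,\cP_{n,r/\sqrt{c_0}},\He\bigr)
  \le\frac r\delta\,K\sqrt n\,\delta_n^{2-\alpha}\delta^\alpha
  \le K\sqrt n\,\delta_n^{2-\alpha}r^\alpha .
\]
For $\eps\ge\eta$, let $\cF_\eps=\{s_p:p\in\cP_n,\ \Ht(p_0,p)\le24\eps\}$. By Proposition~\ref{prop:geometry}, its elements have norm one and come from densities in $\cP_{n,24\eps/\sqrt{c_0}}$. The same proposition and the last display with $r=24\eps$ give
\[
  \Jb(\eps,\cF_\eps,\|\cdot\|)\le576K(\delta_n/\eps)^{2-\alpha}\sqrt n\,\eps^2\le\sqrt n\,\eps^2 .
\]

\smallskip\noindent\emph{Step 2: distant densities have small likelihood.}
Apply Proposition~\ref{prop:lr} to $\cF_\eps$ for each $\eps=2^j\eta$, $j\ge0$. Since $e^{-x}\le1/x$, the union $E$ of the exceptional events has probability at most $\sum_{j\ge0}e^{-4^jn\eta^2}\le4/(3n\eta^2)$. If $p\in\cP_n$ and $\He(p_0,p)>12\eta/\sqrt{c_0}$, then $\|s_p-1\|=\Ht(p_0,p)>12\eta$, so $12\eps<\|s_p-1\|\le24\eps$ for one of these $\eps$. Outside $E$, every such $p$ therefore satisfies
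\begin{equation}\label{eq:far}
  \Pn\log s_p^2<68\eps^2-72\eps^2\le-4\eta^2 .
\end{equation}

\smallskip\noindent\emph{Step 3: the likelihood of $p_n$.}
Write $s=s_{p_n}$, so that $\rho_n=s^{-2}$. As $\log\rho_n\ge1-s^2$, the mean $D_n$ is well defined, and we may assume it is finite. The variable $S=n\Pn\log\rho_n$ has $\E S=nD_n$ and $\E e^{-S}=\|s\|^{2n}=1$. Since $S+e^{-S}\ge S\vee0$, Markov's inequality gives
\[
  \Prob(S>3n\eta^2)\le\frac{nD_n+1}{3n\eta^2}.
\]
Subtracting the average log-likelihood of $p_0$ from both sides of (C4) yields $\Pn\log s_{\hat p_n}^2\ge-S/n-R_n$. If $S\le3n\eta^2$ and $R_n\le\eta^2$, this is at least $-4\eta^2$. If in addition $E$ does not occur, \eqref{eq:far} forces $\He(p_0,\hat p_n)\le12\eta/\sqrt{c_0}$. Adding the three failure probabilities proves \eqref{eq:finite}.

\smallskip\noindent\emph{Step 4: the size of $D_n$.}
Where $\rho_n\le4$, we have $s\ge1/2$ and $\log\rho_n\le2(1/s-1)=2(1-s)+2(1-s)^2/s$. Where $\rho_n>4$, we have $s<1$ and $\log\rho_n>1$. In both cases,
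\[
  \log\rho_n\le2(1-s)+4(1-s)^2+(\log\rho_n)^2\,\one\{\rho_n>4\}.
\]
Since $2\Pz(1-s)=\|1-s\|^2=\Ht^2(p_0,p_n)$, conditions (C1) and (C2) give $D_n\le(5A^2+B)\delta_n^2$. Now take $\eta=L(\delta_n\vee n^{-1/2})$ with $L\ge L_0$ in \eqref{eq:finite}. For all large $n$,
\[
  \Prob\Bigl(\He(p_0,\hat p_n)>12L\,\frac{\delta_n\vee n^{-1/2}}{\sqrt{c_0}}\Bigr)
  \le\frac{5A^2+B+5}{3L^2}+\Prob(R_n>L^2\delta_n^2).
\]
Because $R_n=O_P(\delta_n^2)$, the limit superior in $n$ of the right side tends to zero as $L\to\infty$.
\end{proof}

\end{document}
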